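\documentclass[twocolumn,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{babel}
\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Decoding Random Alternant and Random Smooth Goppa Codes up to the Capacity of Binary-Input Symmetric Channels in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary Goppa and alternant codes of length $n$ and constant design rate $R$ have designed distance $O(n/\log n)$, so their usual decoders fail at any fixed noise level. This paper gives an algebraic soft-decision decoder that runs in time $2^{O(n^{\tau})}$ for any fixed $0<\tau<1$. On every binary memoryless symmetric channel, its average error probability attains the random-coding exponent of a code with $\tau$ times the redundancy. Thus every rate below the capacity $C$ is decoded reliably once $\tau>(1-C)/(1-R)$. This holds for alternant codes with uniformly random multipliers and for Goppa codes whose polynomial is a random product of irreducibles of logarithmic degree, with $n$ more than half the field size. For almost all of these Goppa codes, the decoder also corrects every pattern of a sufficiently small linear number of errors.
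\end{abstract}

\section{Introduction}

A long-standing question about classical algebraic codes is how much computation is needed to approach their maximum-likelihood (ML) performance. One way to spend computation is to run a bounded-distance decoder many times, with symbols erased or changed according to their reliabilities \cite{Forney,Chase}. Another is algebraic soft-decision decoding \cite{KV}.

Nguyen, Pfister and Narayanan \cite{NPN,NPNj} analyzed multiple decoding attempts for Reed-Solomon (RS) codes as a covering problem. Their rate-distortion exponent relates the number of attempts to the error exponent, and it comes with a converse. That converse concerns test patterns chosen from the reliabilities. It leaves open what the same amount of computation can do if it is spent differently.

The question is most acute for the binary subcodes of generalized RS (GRS) codes, namely alternant and Goppa codes \cite{Goppa,MS}. These families meet the Gilbert-Varshamov bound. At a constant design rate, however, the Goppa polynomial has degree $t=\Theta(n/\log n)$. Patterson's algorithm corrects $t$ errors \cite{Patterson}, and list decoding up to the binary Johnson radius corrects $t(1+O(1/\log n))$ errors \cite{ABC}. Multiple attempts therefore take exponential time on a fixed binary symmetric channel (BSC). Other code families reach capacity efficiently \cite{Arikan}, and binary LDPC codes were recently list decoded up to capacity in subexponential time \cite{LDPC}. For binary Goppa or alternant codes of constant rate, we know of no earlier subexponential algorithm that corrects a linear number of errors.

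Our starting tool is the hidden-derivative interpolation of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}, which list decodes RS codes over prime fields up to capacity (see also \cite{Jer,HKS}). Two obstacles separate it from binary codes. First, it ends by solving a differential equation \cite{Kopparty}, which requires large characteristic. In characteristic two, worst-case lists can be superpolynomial \cite{Zhu}. Second, a binary code has less than one bit of redundancy per position, so an analysis that loses a constant per position cannot reach capacity.

We overcome both obstacles when the Goppa polynomial is a random product of many irreducible factors. For $L$ in a range given in Theorem~\ref{thm:main}, our decoder runs in time $(q2^{L})^{O(1)}$ over any field $\F_q$. It misses an error pattern $x$ of probability $p(x)$ for at most a fraction
\[
(c/L)^{t}/p(x)
\]
of the codes, where $c$ is an absolute constant. The corresponding bound for ML decoding with $t$ random parity checks is $q^{-t}/p(x)$. In this sense, time $2^{O(L)}$ makes each parity symbol worth $\log L-O(1)$ bits.

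For the random ensembles in Example~\ref{ex:ens}, this answers two questions. (i) Can capacity and the random-coding exponent be reached in subexponential time? They can, on every binary memoryless symmetric (BMS) channel. (ii) How far beyond the designed radius can all error patterns be corrected? For almost all of the Goppa codes, any constant multiple of it takes quasi-polynomial time, and a small linear radius takes subexponential time.

Section~\ref{sec:setup} describes the codes. The decoder is presented in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Error exponents and decoding radii are derived in Section~\ref{sec:app}, and Section~\ref{sec:concl} concludes.

\section{Syndrome Decoding with Soft Information\label{sec:setup}}

Let $\alpha_1,\ldots,\alpha_n$ be distinct elements of $\F_q$ and let $\Pi=\prod_i(X-\alpha_i)$. To an error pattern $x\in\F_q^n$ we attach the rational functions
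\[
f_j=\sum_{i=1}^{n}\frac{x_i}{(X-\alpha_i)^{j}},\qquad j\ge1.
\]
Up to sign, these are $f_1$ and its Hasse derivatives. Let $G\in\F_q[X]$ be squarefree of degree $t\le n$, with no root in $\F_q$. The \emph{syndrome} of $x$ is $f_1\bmod G$, or equivalently the values $f_1(\beta)$ at the roots $\beta$ of $G$. It is related by a known invertible linear map \cite[Ch.~12]{MS} to the sums
\begin{equation}
\sum_{i}x_i\alpha_i^{j}/G(\alpha_i),\qquad 0\le j<t.\label{eq:sums}
\end{equation}
The vectors with zero syndrome thus form an $(n,n-t)$ GRS code.

Write $t=as$ with $a\ge2$, and let $\cG$ be the set of monic irreducible polynomials of degree $a$ over $\F_q$. In the \emph{smooth ensemble}, $G$ is the product of a uniformly random $s$-element subset $S\subseteq\cG$.

The decoder is given the $\alpha_i$, the polynomial $G$, the syndrome, and probability distributions $p_1,\ldots,p_n$ on $\F_q$. We write $p(x)=\prod_ip_i(x_i)$. Arithmetic on the numbers $p_i(y)$ is counted at unit cost.

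\begin{example}\label{ex:ens}
Fix $0<R<1$ and let $m\to\infty$. Take $q=2^m$, $q/2<n\le q$, arbitrary distinct $\alpha_i$, and $a=m$. We consider three ensembles of binary codes of length $N$.

(a) \emph{Goppa codes}: the binary vectors with zero syndrome, where $G$ is from the smooth ensemble, $s=\lfloor(1-R)n/m^2\rfloor$ and $N=n$.

(b) \emph{Alternant codes}: the binary vectors with $\sum_ix_iv_i\alpha_i^j=0$ for $0\le j<t$. Here $t$ and $N$ are as in (a), and the $v_i$ are independent and uniform in $\F_q^{*}$.

(c) \emph{GRS codes}: the vectors of $\F_q^n$ with zero syndrome, written in any fixed binary basis. Here $G$ is from the smooth ensemble, $s=\lfloor(1-R)n/m\rfloor$ and $N=nm$.

In each case the rate is at least $R$ and $mt=(1-R-o(1))N$.
\end{example}

\begin{remrk}
Let $H$ denote the binary entropy function in bits. In ensemble (a), one errors-and-erasures attempt up to the designed distance $2t+1$ recovers at most $\sum_{j\le2t}\binom nj=2^{o(n)}$ error patterns. Hence test patterns chosen without the syndrome need $2^{(H(\delta)-o(1))n}$ attempts for reliable decoding on a BSC with crossover probability $\delta$.
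\end{remrk}

\section{KRAFT INEQUALITY APPROACH\label{sec:alg}}

The decoder looks for polynomial equations satisfied by $f_1,f_2,\ldots$. Treating derivatives as unknowns and weighting them by their order are ideas from \cite{BCPZZ}. Here the soft information enters through pole orders that are Shannon code lengths, and each round of interpolation works modulo the equations already found.

Fix an integer $L\ge2$ and put
\[
u=1-1/L,\qquad W=10L^2.
\]
Let $\ell_i(y)$ be the least integer $\ell\ge0$ with $u^{\ell}\le p_i(y)$, or $\infty$ if $p_i(y)=0$. These lengths satisfy the Kraft inequality
\begin{equation}
\sum_{y\in\F_q}u^{\ell_i(y)}\le1.\label{eq:kraft}
\end{equation}

\subsection{Polynomials and local expansions}

Let $\F=\F_{q^a}$ and $K=\F(X)$. The degree of a rational function is that of its numerator minus that of its denominator. In $V=\F[Y_1,Y_2,\ldots]$, give $Y_j$ weight $j$. Let $V_w$ and $KV_w$ be the spans, over $\F$ and over $K$, of the monomials of weight at most $w$. They are zero for $w<0$. Write $v(w)=\dim V_w$. For $Q\in KV_w$, put $Q[x]=Q(f_1,f_2,\ldots)\in K$.

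For $0<z<1$ we have
\[
-\sum_{j\ge1}\ln(1-z^j)=\sum_{k\ge1}\frac{z^k}{k(1-z^k)}\le\sum_{k\ge1}\frac{1}{k^2(1-z)},
\]
so $\sum_wz^wv(w)\le(1-z)^{-1}e^{2/(1-z)}$. Take $z=u$, and then $z=1-1/(2L)$, for which $u\le z^2$ and $z^W\le e^{-5L}$. This gives
\begin{equation}
\sum_{w\ge0}u^wv(w)\le Le^{2L},\qquad\sum_{w>W}u^wv(w)\le1.\label{eq:size}
\end{equation}

Let $\gamma\in\F$ and $T=X-\gamma$. Put $x_\gamma=x_i$ if $\gamma=\alpha_i$, and $x_\gamma=0$ if $\gamma$ is none of the $\alpha_i$. With $\xi_j=\sum_{\alpha_i\ne\gamma}x_i(\gamma-\alpha_i)^{-j}$, the binomial series gives
\[
f_j=x_\gamma T^{-j}+\sum_{k\ge0}\binom{-j}{k}\xi_{j+k}T^k.
\]
For $y\in\F$, let $E_{\gamma,y}Q\in V((T))$ be obtained by expanding the coefficients of $Q$ at $\gamma$ and substituting
\[
Y_j\mapsto yT^{-j}+\sum_{k\ge0}\binom{-j}{k}Y_{j+k}T^k.
\]
The Laurent series of $Q[x]$ at $\gamma$ is then $E_{\gamma,x_\gamma}Q$ evaluated at $Y=\xi$.

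Let $\sigma_{\gamma,y}$ be the substitution $Y_j\mapsto Y_j+yT^{-j}$. It maps each $KV_w$ onto itself. The \emph{fiber} of a $K$-subspace $J\subseteq KV_W$ is the $\F$-space
\[
J_{\gamma,y}=\{P|_{X=\gamma}:P\in\sigma_{\gamma,y}J\text{ has no pole at }\gamma\}.
\]
If $\sigma_{\gamma,y}Q$ has no pole at $\gamma$, then $E_{\gamma,y}Q$ is a power series with constant term $(\sigma_{\gamma,y}Q)|_{X=\gamma}$.

\subsection{Spaces of equations}

Fix an integer $D\ge0$ and a set $I\subseteq\cG$ with product $G_I$. Call $Q\in KV_W$ \emph{admissible for $J$} if the following hold.

(C1) Each coefficient of $Q$ has degree less than $-D$ and lies in $(\Pi G_I)^{-W}\F[X]$.

(C2) For all $i$, all $y\in\F_q$ and all $k>\ell_i(y)$, the coefficient of $T^{-k}$ in $E_{\alpha_i,y}Q$ lies in $J_{\alpha_i,y}$.

(C3) For each root $\beta$ of $G_I$ and all $k>0$, the coefficient of $T^{-k}$ in $E_{\beta,0}Q$ lies in $J_{\beta,0}+(Y_1-f_1(\beta))V$.

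Let $\cM$ be the $\F$-space of $K$-linear maps $\lambda:KV_W\to K$ such that, for every monomial $M\in V_W$, the function $\Pi^W\lambda(M)$ is a polynomial of degree at most $nW$. The map $Q\mapsto Q[x]$ belongs to $\cM$.

Let $\Phi(J)$ be the common kernel of those $\lambda\in\cM$ that vanish on all polynomials admissible for $J$. The map $\Phi$ is monotone, so the chain $0\subseteq\Phi(0)\subseteq\Phi^2(0)\subseteq\cdots$ stabilizes within $v(W)$ steps. Call its limit $J(I)$. This space contains every polynomial admissible for it. Define
\[
h_I(w)=\dim_K\frac{KV_w}{KV_w\cap J(I)},\qquad Z(I)=\sum_{w\ge0}u^wh_I(w).
\]
The function $h_I$ is nondecreasing. For $\beta\in\F\setminus\F_q$, let $b_{I,\beta}(w)$ be the dimension of the image of $V_w$ in
\[
V\big/\big(J(I)_{\beta,0}+(Y_1-f_1(\beta))V\big),
\]
and put
\[
Z_\beta(I)=1+\sum_{w=0}^{W}u^wb_{I,\beta}(w).
\]
By (\ref{eq:size}), $Z_\beta(I)\ge\sum_{w\ge0}u^wb_{I,\beta}(w)$. If $I\subseteq S$ and $G(\beta)=0$, then $J(I)$ and $Z_\beta(I)$ depend on $x$ only through its syndrome.

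Candidates for $f_1$ are read off as eigenvalues, as in the matrix-pencil form of Prony's method. For $1\le w\le W$, choose $h_I(w-1)$ monomials $M_k\in V_{w-1}$ and equally many $\lambda_j\in\cM$ vanishing on $J(I)$, such that $[\lambda_j(M_k)]$ is nonsingular. This is possible because $J(I)$ is a common kernel of members of $\cM$. Form the matrix
\[
P_w(X,U)=\Pi^W\big[\lambda_j(Y_1M_k)-U\lambda_j(M_k)\big]_{j,k}.
\]
Its determinant is a nonzero element of $\F[X,U]$. A vector $x'\in\F_q^n$ is a \emph{candidate of $I$} if $U=\sum_ix_i'/(X-\alpha_i)$ is a root of $\det P_w$ for some $w$.

\subsection{Proposed algorithm}

\emph{Step 1}: Factor $G$ and find its roots in $\F$. For each $D=0,1,\ldots,tL^2$, set $I=S$ and run Steps 2--4.

\emph{Step 2}: Compute $Z_\beta(I\setminus\{g\})$ for every $g\in I$ and every root $\beta$ of $g$.

\emph{Step 3}: Delete from $I$ a factor $g$ that attains the largest of these numbers.

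\emph{Step 4}: Add the candidates of the new set $I$ to a list. Return to Step 2 unless $I$ is empty.

\emph{Step 5}: Among the listed vectors $x'$ with the given syndrome, output one that maximizes $p(x')$.

\begin{remrk}
The algorithm never solves a differential equation. The analysis shows that either $x$ is listed, or many factors of $G$ are nearly determined by the remaining ones, which is unlikely for a random $G$. This way of counting is modeled on sample compression in learning theory \cite{FW}.
\end{remrk}

\section{ANALYSIS OF THE DECODER\label{sec:analysis}}

We first bound the running time and then the error probability.

\subsection{Fibers and running time}

\begin{lemma}\label{lem:fiber}
For all $\gamma,y,w$, the image of $V_w$ in $V/J(I)_{\gamma,y}$ has dimension at most $h_I(w)$.
\end{lemma}
\begin{IEEEproof}
Take a basis of $\sigma_{\gamma,y}(J(I)\cap KV_w)$ with polynomial coefficients. If its values at $\gamma$ are linearly dependent, replace a member that occurs in a dependency by that linear combination divided by $X-\gamma$. This divides every maximal minor by $X-\gamma$, up to a nonzero constant, so the process terminates. It ends with $v(w)-h_I(w)$ independent elements of $V_w\cap J(I)_{\gamma,y}$.
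\end{IEEEproof}

\begin{prop}\label{prop:time}
The algorithm is deterministic and runs in time $(q2^L)^{O(1)}$.
\end{prop}
\begin{IEEEproof}
We have $a,s,t,n\le q$, and Step 1 uses Berlekamp's deterministic factoring algorithm \cite{Ber}. By (\ref{eq:size}), $v(2W)=2^{O(L)}$. Each iterate of $\Phi$ is the kernel of a matrix whose entries are polynomials of degree at most $nW$. Hence degrees do not accumulate, and Cramer's rule gives a basis of degree at most $nWv(W)$.

The procedure in Lemma~\ref{lem:fiber}, with $w=W$, computes the fibers of an iterate. Indeed, it ends with a maximal minor that is nonzero at $\gamma$, so every element without a pole at $\gamma$ has coordinates without a pole. Its number of steps is at most the degree of a nonzero maximal minor.

Under (C1), the coefficients in (C2) and (C3) lie in $V_{2W}$ and vanish for $k>2W$. Condition (C3) is tested by substituting $Y_1=f_1(\beta)$. Thus $\Phi$, $Z_\beta$ and $\det P_w$ are computed by linear algebra of size $(q2^L)^{O(1)}$. Finally, candidates correspond to roots $U$ for which $\Pi U\in\F_q[X]$ has degree less than $n$. The algorithm of Roth and Ruckenstein \cite{RR} finds these in time polynomial in $q$ and the degrees.
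\end{IEEEproof}

\subsection{Error probability}

In this subsection we fix $x$ with $p(x)>0$ and take
\[
D=\sum_i\ell_i(x_i).
\]
All the objects of Section~\ref{sec:alg} are then defined for every $I\subseteq\cG$, without reference to $S$.

\begin{lemma}\label{lem:sound}
Every $Q\in J(I)$ satisfies $Q[x]=0$. If $I'\subseteq I$, then $J(I')\subseteq J(I)$ and
\[
L\le Z(I)\le Z(I')\le Le^{2L}.
\]
\end{lemma}
\begin{IEEEproof}
Suppose that all members of $J$ vanish at $x$. Then all members of $J_{\gamma,x_\gamma}$ vanish at the point $\xi$ attached to $\gamma$. Let $Q$ be admissible for $J$. By (C2), $Q[x]$ has a pole of order at most $\ell_i(x_i)$ at $\alpha_i$. By (C3), it has no pole at a root $\beta$ of $G_I$, since $\xi_1=f_1(\beta)$ there. By (C1), it has no other finite pole and has degree less than $-D$. Its denominator has degree at most $D$, so $Q[x]=0$.

Since $Q\mapsto Q[x]$ lies in $\cM$, all members of $\Phi(J)$ vanish at $x$. The first claim follows by induction. In particular $1\notin J(I)$, so $h_I(w)\ge1$ for $w\ge0$ and $Z(I)\ge L$.

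A polynomial admissible for $I'$ and $J'\subseteq J$ is admissible for $I$ and $J$, because it has no pole at the additional roots. Induction gives $J(I')\subseteq J(I)$. The upper bound is (\ref{eq:size}).
\end{IEEEproof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:count}
Let $L\ge\max\{3,1+n/t\}$ and suppose that
\begin{equation}
a|I|(\ln L-10)>\ln\frac1{p(x)}+t.\label{eq:many}
\end{equation}
Then some root $\beta$ of some $g\in I$ satisfies
\[
Z_\beta(I\setminus\{g\})>9Z(I)/L.
\]
\end{lemma}
\begin{IEEEproof}
Write $J,h,Z,b_\beta$ for the objects attached to $I$, and put $r=a|I|$ and $\ell_i=\ell_i(x_i)$. Let $\theta=-\ln u$, so that $1/L\le\theta\le1/(L-1)$. Let $\mu=\lfloor(\ln L)/\theta\rfloor$. Then $u^{-\mu}\le L$ and $\mu\le W$.

Put $\tilde Y_j=Y_j-f_j$. The monomials in the $\tilde Y_j$ of weight at most $w$ span $KV_w$. Going through them in order of weight, choose a set $\mathcal E$ whose members of weight at most $w$ form a basis of $KV_w$ modulo $KV_w\cap J$, for every $w$.

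Fix $0\le w\le W$ and consider the polynomials
\[
Q=\sum_{M\in\mathcal E,\ \wt M\le w}\varphi_MM,
\]
where $\deg\varphi_M<-D$ and
\[
\varphi_M\,G_I^{\mu}\prod_i(X-\alpha_i)^{\min\{\ell_i,\,w-\wt M\}}\in\F[X].
\]
Since $\sum_M\min\{\ell_i,w-\wt M\}=\sum_{k=1}^{\ell_i}h(w-k)$, they form an $\F$-space of dimension at least
\begin{equation}
(r\mu-D)h(w)+\sum_i\sum_{k=1}^{\ell_i}h(w-k).\label{eq:unknowns}
\end{equation}
When $M$ is written in the $Y_j$, its coefficients have degree at most $0$ and lie in $\Pi^{-\wt M}\F[X]$. Hence every such $Q$ satisfies (C1).

To count the other conditions, note that $E_{\gamma,y}\tilde Y_j$ equals
\[
(y-x_\gamma)T^{-j}+\sum_{k\ge0}\binom{-j}{k}(Y_{j+k}-\xi_{j+k})T^k.
\]
So, for every integer $k$, the coefficient of $T^k$ in $E_{\gamma,y}M$ lies in $V_{\wt M+k}$. There are three cases.

$\bullet$ Case 1: $\gamma=\alpha_i$ and $y=x_i$. Each $E_{\gamma,y}M$ is a power series and $\varphi_M$ has a pole of order at most $\ell_i$. Thus (C2) holds automatically.

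$\bullet$ Case 2: $\gamma=\alpha_i$ and $y\ne x_i$. Since $\varphi_M$ has a pole of order at most $w-\wt M$, the coefficient of $T^{-k}$ in $E_{\gamma,y}Q$ lies in $V_{w-k}$. By Lemma~\ref{lem:fiber}, (C2) imposes at most $\sum_{k>\ell_i(y)}h(w-k)$ linear equations.

$\bullet$ Case 3: $\gamma=\beta$ is a root of $G_I$. The coefficient of $T^{-k}$ lies in $V_{w+\mu-k}$, so (C3) imposes at most $\sum_{k\ge1}b_\beta(w+\mu-k)$ equations.

A solution of all these equations is admissible and so lies in $J$. By the choice of $\mathcal E$, it is zero. Therefore (\ref{eq:unknowns}) is at most
\begin{equation}
\sum_i\sum_{y\ne x_i}\sum_{k>\ell_i(y)}h(w-k)+\sum_\beta\sum_{k\ge1}b_\beta(w+\mu-k).\label{eq:equations}
\end{equation}
For $w>W$, the expression (\ref{eq:unknowns}) is at most $r\mu v(w)$, because $h$ is nondecreasing and $\sum_i\ell_i=D$.

Now multiply by $u^w$ and sum over all $w\ge0$. Using $\sum_{k>\ell}u^k=(L-1)u^{\ell}$ and (\ref{eq:size}), we obtain
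\begin{multline*}
(r\mu-D)Z+(L-1)Z\sum_i\Big(1-\sum_yu^{\ell_i(y)}\Big)\\
\le(L-1)u^{-\mu}\sum_\beta Z_\beta(I)+r\mu.
\end{multline*}
By the Kraft inequality (\ref{eq:kraft}), the sum over $i$ is nonnegative and can be dropped.

Suppose that the conclusion fails. By Lemma~\ref{lem:sound}, each of the $r$ roots satisfies $Z_\beta(I)\le Z_\beta(I\setminus\{g\})\le9Z/L$, and also $1\le Z/L$. Dividing by $Z$ gives
\[
D\ge r\big(\mu-\mu/L-9(L-1)\big),
\]
and hence
\[
\theta D\ge r\Big(\ln L-\theta-\frac{\ln L}{L}-9\Big)\ge r(\ln L-10).
\]
But the definition of the $\ell_i$ gives $\theta D\le\ln(1/p(x))+n\theta$, and $n\theta\le t$. This contradicts (\ref{eq:many}).
\end{IEEEproof}

Call $g\in\cG$ \emph{exceptional for $I$} if $Z_\beta(I)>3Z(I)/L$ for some root $\beta$ of $g$.

\begin{lemma}\label{lem:few}
If $x$ is not a candidate of $I$, then at most $11nL^3$ members of $\cG$ are exceptional for $I$.
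\end{lemma}
\begin{IEEEproof}
We again drop $I$ from the notation. For $1\le w\le W$ and $\beta\in\F\setminus\F_q$, let $d_\beta(w)$ be the corank of $P_w(\beta,f_1(\beta))$. By assumption, $\Pi P_w(X,f_1)$ is nonsingular. Its entries are polynomials of degree at most $n(W+1)$, and its determinant vanishes at $\beta$ to order at least $d_\beta(w)$. Hence
\begin{equation}
\sum_\beta d_\beta(w)\le n(W+1)h(w-1).\label{eq:corank}
\end{equation}

The maps $\lambda_j$ have no pole at $\beta$, and their specializations at $\beta$ vanish on $J_{\beta,0}$. So the polynomials $(Y_1-f_1(\beta))M_k\in V_w$ span a space of dimension at least $h(w-1)-d_\beta(w)$ modulo $J_{\beta,0}$. They are zero in the quotient that defines $b_\beta$. Lemma~\ref{lem:fiber} now gives
\[
b_\beta(w)\le h(w)-h(w-1)+d_\beta(w).
\]
This also holds for $w=0$ with $d_\beta(0)=0$.

Put $\delta_\beta=\sum_{w\le W}u^wd_\beta(w)$. The differences $h(w)-h(w-1)$ are nonnegative, and their sum with weights $u^w$ is $Z/L$. Thus
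\[
Z_\beta\le1+Z/L+\delta_\beta\le2Z/L+\delta_\beta.
\]
By (\ref{eq:corank}), $\sum_\beta\delta_\beta\le n(W+1)Z$. So at most $nL(W+1)\le11nL^3$ points have $\delta_\beta>Z/L$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $q$ be any prime power, let $t=as\le n\le q$, and let $G$ be drawn from the smooth ensemble. Let $L$ be an integer with
\begin{equation}
1+\frac nt\le L\le\min\Big\{q^{1-6/a},\ \frac{s}{\ln q}\Big\}.\label{eq:range}
\end{equation}
The algorithm runs in time $(q2^L)^{O(1)}$. For all fixed $p_1,\ldots,p_n$ and every fixed $x\in\F_q^n$ with $p(x)>0$,
\begin{equation}
\Pr_G\big(\text{the output is not }x\big)\le\frac{(c/L)^t}{p(x)},\qquad c=e^{14}.\label{eq:main}
\end{equation}
\end{thm}
\begin{IEEEproof}
The running time is Proposition~\ref{prop:time}. We may assume $L>c$ and $p(x)\ge L^{-t}$, since otherwise (\ref{eq:main}) is trivial. Then $a\ge7$ and $q>c$. Also $D\le Lt(\ln L+1)\le tL^2$, so Step 1 tries this value of $D$. Put $L_0=e^{-10}L$ and
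\[
l=\Big\lfloor\frac{\ln(1/p(x))+t}{a\ln L_0}\Big\rfloor,\qquad k=s-l.
\]
We claim that
\begin{equation}
\Pr(x\text{ is not listed})\le(4s)^{2L}L_0^{-a(k-2L)}.\label{eq:list}
\end{equation}
This is trivial if $k\le2L$, so let $k>2L$.

In each of the first $k$ deletions we have $|I|>l$, so Lemma~\ref{lem:count} applies. By Step 3, the deleted factor $g$ has a root with $Z_\beta(I\setminus\{g\})>9Z(I)/L$. Hence either $g$ is exceptional for $I\setminus\{g\}$, or $Z(I\setminus\{g\})>3Z(I)$. By Lemma~\ref{lem:sound}, the second alternative occurs at most $2L$ times.

Suppose that $x$ is not listed. Put $A=|\cG|\ge q^a/(2a)$ and $B=11nL^3$, and read these deletions backwards. The set $S$ is built from an $l$-element set by $k$ insertions. By Lemma~\ref{lem:few}, at least $k-2L$ of them insert an exceptional polynomial into a set that has at most $B$ exceptional polynomials. The number of such sets $S$ is at most
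\[
\binom Al2^kA^{2L}B^{k-2L}.
\]
Since $A\ge2s$, we have $\binom Al/\binom As\le(2s/A)^k$. So their probability is at most $(4s)^{2L}(4sB/A)^{k-2L}$. By (\ref{eq:range}),
\[
4sB/A\le88\,tnL^3q^{-a}\le q^{6-a}\le L^{-a}\le L_0^{-a},
\]
which proves (\ref{eq:list}).

Next, $L_0^{al}\le e^t/p(x)$ by the definition of $l$. From $L\ln q\le s$ and $4s\le q$ we get $L_0^{2aL}\le e^{2t}$ and $(4s)^{2L}\le e^{2s}\le e^{t/2}$. So (\ref{eq:list}) is at most $e^{13.5t}L^{-t}/p(x)$.

If $x$ is listed but not chosen, then some $x'\ne x$ with $p(x')\ge p(x)$ has the same syndrome. At most $1/p(x)$ vectors are this likely. For each of them, $G$ must divide the nonzero polynomial $\Pi\sum_i(x_i-x_i')/(X-\alpha_i)$, which has at most $n/a$ factors in $\cG$. This has probability at most
\[
\big(n/(aA)\big)^s\le(2q^{1-a})^s\le L^{-t}.
\]
Adding the two contributions gives (\ref{eq:main}).
\end{IEEEproof}

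\section{ERROR EXPONENTS AND DECODING RADII\label{sec:app}}

A BMS channel is equivalent to a BSC whose crossover probability $\epsilon$ is drawn independently at each use and revealed to the receiver. In this form, Gallager's function and the random-coding exponent \cite{Gallager} are
\begin{align*}
E_0(\rho)&=\rho-\log_2\mathbb E\Big[\big(\epsilon^{\frac1{1+\rho}}+(1-\epsilon)^{\frac1{1+\rho}}\big)^{1+\rho}\Big],\\
E_r(R)&=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}.
\end{align*}
The exponent $E_r(R)$ is positive for all $R$ below the capacity $C$.

\begin{thm}\label{thm:bms}
Fix a BMS channel, $0<\tau<1$, and one of the ensembles in Example~\ref{ex:ens}. There is a decoder with running time $2^{O(n^\tau)}$ whose block error probability, averaged over the ensemble, is at most
\[
2^{-N(E_r(R_\tau)-o(1))},\qquad R_\tau=1-\tau(1-R).
\]
The exponent is positive when $\tau>(1-C)/(1-R)$. The full exponent $E_r(R)$ is attained in time $2^{O(n/\log^4n)}$. The decoder is deterministic for (a) and (c), and randomized for (b).
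\end{thm}
\begin{IEEEproof}
Take $L=\lceil n^\tau\rceil$. For the full exponent, take $L=\lfloor n/m^4\rfloor$ and read $\tau=1$ below. For large $m$, (\ref{eq:range}) holds and
\[
(L/c)^t=2^{(\tau(1-R)-o(1))N}.
\]
The error pattern $x$ and the crossover probabilities are independent of the code and the codeword. So (\ref{eq:main}) applies to (a) and (c), conditionally on them.

For (b), the decoder draws $G$ from the smooth ensemble and sets $w_i=v_iG(\alpha_i)$. The vector $(w_i)$ is uniform and independent of $G$. By (\ref{eq:sums}), the known sums $\sum_ix_iv_i\alpha_i^j$ determine the syndrome of $(w_ix_i)$. Apply the algorithm to this vector with the distributions $y\mapsto p_i(y/w_i)$. Conditioning on $(w_i)$ shows that (\ref{eq:main}) holds here too.

Let $\rho$ attain $E_r(R_\tau)$. For each bit, give the error values $1$ and $0$ probabilities proportional to $\epsilon^{1/(1+\rho)}$ and $(1-\epsilon)^{1/(1+\rho)}$, and let $p$ be the product over all $N$ bits. Then
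\[
\mathbb E[p(x)^{-\rho}]=2^{N(\rho-E_0(\rho))}.
\]
Since $\min\{1,z\}\le z^\rho$, the error probability is at most $(c/L)^{\rho t}\,2^{N(\rho-E_0(\rho))}$, which is the stated bound.
\end{IEEEproof}

For example, at rate $1/2$ on a BSC with crossover probability $0.02$, the error probability decays exponentially with decoding time $2^{O(n^{0.29})}$. Above the critical rate, $E_r(R)$ is the best exponent of any code under any decoder \cite{Gallager}.

\begin{thm}\label{thm:radius}
Consider the Goppa ensemble (a) with $m$ large, and fix $\kappa\ge1$.

(i) Fix $0<\delta<1/2$ and $0<\tau<1$ with $2H(\delta)<\tau(1-R)$. For all but a fraction $2^{-\Omega(n)}$ of the codes, every pattern of at most $\delta n$ errors is corrected in time $2^{O(n^\tau)}$.

(ii) For all but a fraction $2^{-t}$ of the codes, every pattern of at most $\kappa t$ errors is corrected in time $2^{O(\log^{2\kappa}n)}$.

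(iii) Each fixed pattern of at most $t(1+\kappa/\ln\ln n)$ errors is corrected in polynomial time, for all but a fraction $2^{-t}$ of the codes.
\end{thm}
\begin{IEEEproof}
In each part, write the radius as $\delta n$ and take $p_i(1)=\delta$, $p_i(0)=1-\delta$. Every pattern within the radius has $p(x)\ge2^{-nH(\delta)}$, so there are at most $2^{nH(\delta)}$ of them. By (\ref{eq:main}), some such pattern is missed for at most a fraction $2^{2nH(\delta)}(c/L)^t$ of the codes. Taking $L=\lceil n^\tau\rceil$ gives (i).

In the other two parts, $\delta=\Theta(1/m)$ and $2^{nH(\delta)}\le(e/\delta)^{\delta n}$. For (ii), take $L=\lceil2c(e/\delta)^{2\kappa}\rceil=\Theta(m^{2\kappa})$. For (iii), no union bound is needed, and we take $L=\lceil2c(e/\delta)^{\delta n/t}\rceil=\Theta(m)$. Both choices satisfy (\ref{eq:range}).
\end{IEEEproof}

Nguyen \emph{et al.} \cite{NPN} named channels with intersymbol interference (ISI) as their next target, and noted that covering arguments lead there to an open rate-distortion problem. Theorem~\ref{thm:main} avoids that problem. Consider a binary-input ISI channel with memory $\nu$ and white Gaussian noise. Let $I_m$ be the mutual information, in bits, between $m$ consecutive uniform input bits and the $m-\nu$ outputs that depend on no other input. The limit $C_u=\lim I_m/m$ is the symmetric information rate.

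\begin{thm}\label{thm:isi}
Use the GRS ensemble (c) on this channel, adding to the codeword a uniform random vector known to the receiver. If $(1-C_u)/(1-R)<\tau<1$, then the average block error probability tends to zero with decoding time $2^{O(n^\tau)}$.
\end{thm}
\begin{IEEEproof}
Let $x$ be the transmitted vector. It is uniform and independent of $G$, and its syndrome is that of the added vector. Let $p_i$ be the posterior distribution of $x_i$ given the $m-\nu$ outputs that depend only on $x_i$.

The variables $-\log_2p_i(x_i)$ are independent with mean $m-I_m$. Their second moments are $O(m^2)$, because $\Pr(p_i(x_i)\le2^{-m-z})\le2^{-z}$ for $z\ge0$. By Chebyshev's inequality, $-N^{-1}\log_2p(x)\to1-C_u$ in probability. The claim follows from (\ref{eq:main}) with $L=\lceil n^\tau\rceil$.
\end{IEEEproof}

\section{CONCLUSION\label{sec:concl}}

For the random Goppa, alternant and GRS codes of Example~\ref{ex:ens} on BMS channels, time $2^{O(n^\tau)}$ suffices to use a fraction $\tau$ of the redundancy as well as the random-coding bound does. The exponential cost of multiple decoding attempts is therefore not inherent in these codes. The count in Lemma~\ref{lem:count} loses a constant per parity symbol but only $O(1/L)$ per position, which is what allows binary subcodes to reach capacity.

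The results are asymptotic, and the constants are far too large for practical lengths. The proof needs many randomly chosen factors in $G$. It does not cover irreducible Goppa polynomials, BCH codes, or RS codes with prescribed multipliers. We also do not know whether the time exponent $(1-C)/(1-R)$ can be lowered.

\end{document}
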